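# Fixed Label-Noise Channels: A Complete Classification of Efficient Learnability, under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when polynomial-time PAC learnability under one model of label noise implies learnability under another. A model is a fixed, known, finite channel with rational entries and distinct rows. Any finite number of labels is allowed, and so are zero entries.

We give a criterion that can be decided by linear programming. On every set of at least two labels, the second channel must simulate the first, by renoising and discarding examples, while retaining at least two labels. The criterion is sufficient unconditionally. It is necessary assuming subexponentially secure indistinguishability obfuscation and one-way functions, together with the decisional Diffie–Hellman (DDH) assumption.

Under the same assumptions we classify families of channels, identify the channels that cost nothing in learnability, and obtain a different criterion for the uniform distribution. One unconditional consequence is that fixed bounded additive noise on finitely many integer labels never destroys efficient learnability.

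**Keywords:** PAC learnability, class-conditional noise, constant-partition noise, partial labels, comparison of experiments, obfuscation.

## 1 Introduction

This paper compares noise models through the concept classes that remain efficiently learnable under them. For a channel $W$ from labels to observations, let $L(W)$ be the set of these classes.

Ralaivola, Denis & Magnan (2006) proved that three binary models give the same set: uniform noise CN (Angluin & Laird, 1988), class-conditional noise CCCN, and constant-partition noise CPCN (Decatur, 1997). In their theorem a learner must tolerate all rates below $1/2$. Their proof adds noise to examples and learns separately on parts of the input space. We ask which inclusions hold between arbitrary fixed channels, and whether any of them requires a different kind of reduction.

Our first contribution is a sufficient condition for $L(W)\subseteq L(V)$. The reduction renoises examples, discards some, and recurses on a partition that it has itself learned. The recursion matters: it can prove an inclusion even when no filtering of $V$ reproduces $W$ on all labels.

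Our second and main contribution is that the condition is necessary, under the cryptographic Assumption 1 below. These three operations therefore account for every inclusion, including those that might be proved by non-black-box arguments. The result covers channels with zeros, such as one-sided noise, partial labels and complementary labels. It also covers families of channels, and hence CPCN with known cells and rates.

The statistical comparison of channels goes back to Blackwell (1953), and van Rooyen & Williamson (2015) study the sample cost of general label corruptions. On the computational side, statistical queries give noise-tolerant learners (Kearns, 1998), and noisy parity is the standard conjectured separation from noise-free learning (Blum *et al.*, 2003). Blanc *et al.* (2025) compare two particular adversarial models. Our converse starts from an idea in wiretap coding: an obfuscated statistical test can release a secret to the receiver with the better channel (Ishai *et al.*, 2022), and list decoding can prove such a test secure (Ishai *et al.*, 2023). Their test reads one fixed word. Ours must accept points from an arbitrary distribution, resist an adversary with more examples than the test has bits, and work when the informative labels are arbitrarily rare.

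Section 2 gives the definitions. Sections 3 and 4 prove the two directions, and Section 5 draws consequences.

## 2 Preliminaries

### 2.1 Learning through a Channel

Fix a finite label set $Y$ with $|Y|\ge2$. A concept class $\mathcal C$ consists of functions $c:\{0,1\}^n\to Y$ with circuits of size polynomial in $n$. Hypotheses are arbitrary circuits, and $\mathrm{err}_D(h)=D(h\ne c)$.

**Definition 1 (Channel oracle).** *A channel is a rational stochastic matrix $W$ with pairwise distinct rows $W_y$, $y\in Y$, and finitely many columns $W^z$. The oracle $EX_W(c,D)$ draws $x\sim D$ and $z\sim W_{c(x)}$, and returns $\langle x,z\rangle$.*

**Definition 2 ($W$-learnability).** *A class $\mathcal C$ belongs to $L(W)$ if there is an algorithm that, for all $c\in\mathcal C$, $D$, $\varepsilon$ and $\delta$, uses $EX_W(c,D)$, runs in time polynomial in $(n,1/\varepsilon,1/\delta)$, and achieves error at most $\varepsilon$ with probability at least $1-\delta$. For a nonempty family $\mathcal F$ of channels, $L(\mathcal F)=\bigcap_{W\in\mathcal F}L(W)$.*

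The algorithm and the polynomial may depend on $W$. The identity channel gives the noise-free set PAC.

**Remark 1.** Suppose the input space is split into a fixed number of cells, given as circuits, each carrying a known channel from a finite family $\mathcal F$. A class is learnable for all such partitions exactly when it lies in $L(\mathcal F)$. In one direction, learn separately on each cell of significant mass. In the other, use a single cell.

### 2.2 Simulation on a Set of Labels

For $S\subseteq Y$, let $V_S$ consist of the rows of $V$ indexed by $S$. Let $\Gamma_S(V)\subseteq\mathbb R^S$ be the convex cone generated by the columns of $V_S$.

**Definition 3 (Simulation).** *We write $V\succeq_S W$ if there are a nonnegative matrix $K$ and a nonnegative vector $a\in\mathbb R^S$, with at least two nonzero entries, such that*
$$V_SK=\mathrm{diag}(a)\,W_S .$$

The equation is solvable in $K$ exactly when $(a_yW(y,z))_{y\in S}\in\Gamma_S(V)$ for all $z$. One linear program for each pair of labels decides the relation.

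A label $y\in S$ is *pure in $S$* if the unit vector $\mathbf e_y$ lies in $\Gamma_S(V)$. Equivalently, some observation of $V$ can come from $y$ and from no other label of $S$. If $S$ has two pure labels, then $V\succeq_SW$ for every $W$: take $a$ supported on those two.

### 2.3 Cryptographic Tools

**Assumption 1.** *For some $\kappa>0$, the following exist against nonuniform adversaries, for all large security parameters $\Lambda$.*

1. *An efficient obfuscator $\mathsf{Obf}$ that preserves functionality exactly, and whose outputs on equivalent circuits of equal polynomial size cannot be distinguished in polynomial size with advantage $2^{-\Lambda^\kappa}$.*
2. *A one-way function that circuits of size $2^{\Lambda^\kappa}$ invert with probability at most $2^{-\Lambda^\kappa}$.*
3. *Prime-order groups satisfying DDH.*

Jain, Lin & Sahai (2021) construct such obfuscators from well-studied assumptions. Item 2 gives subexponentially secure pseudorandom generators and puncturable pseudorandom functions (PRFs) (Håstad *et al.*, 1999; Goldreich *et al.*, 1986; see Sahai & Waters, 2014). A key punctured at $x$ evaluates the PRF everywhere else, and leaves the value at $x$ pseudorandom.

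Item 3 gives *lossy encryption* (Bellare *et al.*, 2009). Under a public key $(g,h,g',h')$, a bit $m$ is encrypted as $(g^rh^s,\,g'^rh'^sg^m)$. If $(g',h')=(g^u,h^u)$, then $u$ decrypts without error. If the two exponents differ, the ciphertext is uniform. The two kinds of public key are indistinguishable.

## 3 Simulation ⇒ Inclusion

This section uses no assumption.

**Theorem 1.** *Suppose that for every $S\subseteq Y$ with $|S|\ge2$ there is $W\in\mathcal F$ with $V\succeq_SW$. Then $L(\mathcal F)\subseteq L(V)$.*

The idea is to learn to tell two labels apart. The resulting hypothesis rules out one label at every input, including inputs that carry neither of the two. We then recurse with fewer labels.

**Lemma 1.** *Let $\mathcal C\in L(W)$, and let $(K,a)$ witness $V\succeq_SW$. Suppose $c\in\mathcal C$ and $D(c\in S)=1$. From $EX_V(c,D)$, in time polynomial in $(n,1/\xi,1/\delta)$, one can find with probability $1-\delta$ a hypothesis $g$ with*
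$$D\big(a_{c(x)}>0\text{ and }g(x)\ne c(x)\big)\le\xi .$$

*Proof.* Take $(K,a)$ rational, scaled so that the row sums of $K$ are at most 1. Replace $\langle x,z'\rangle$ by $\langle x,z\rangle$ with probability $K(z',z)$, and discard it with the remaining probability. The output $\langle x,z\rangle$ has probability $D(x)a_{c(x)}W(c(x),z)$. Retained examples thus follow $EX_W(c,D')$, where $D'(x)=D(x)a_{c(x)}/p$ and $p\le1$ is the retention probability.

Let $a_{\min}$ be the least positive entry of $a$. If $p<a_{\min}\xi$, every hypothesis satisfies the conclusion. Otherwise polynomially many draws suffice to run the $W$-learner with accuracy $a_{\min}\xi$, and its output satisfies the conclusion. If too few examples are retained, return a constant. □

*Proof of Theorem 1.* Let $\mathcal C\in L(\mathcal F)$. By induction on $|S|$, we construct a polynomial-time learner $\mathcal A_S$ that uses $EX_V(c,D)$ and succeeds whenever $D(c\in S)=1$. The case $|S|=1$ is trivial.

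For $|S|\ge2$, choose a simulation and two labels $y_1\ne y_2$ in the support of $a$. Let $m\ge1$ bound the sample sizes of both $\mathcal A_{S\setminus\{y_i\}}$ for accuracy $\varepsilon/4$ and failure probability $\delta/8$. Apply Lemma 1 with $\xi=\varepsilon\delta/(32m)$ and failure probability $\delta/4$. The cells
$$X_1=\{g\ne y_1\},\qquad X_2=\{g=y_1\}$$
satisfy $D(X_i\cap\{c=y_i\})\le\xi$.

Suppose $D(X_i)\ge\varepsilon/4$. We can then collect $m$ fresh examples in $X_i$ in polynomial time, with failure probability $\delta/8$. Their law is within total variation distance $4m\xi/\varepsilon=\delta/8$ of a sample conditioned on $X_i\cap\{c\ne y_i\}$. Run $\mathcal A_{S\setminus\{y_i\}}$ on them, within its time bound, and use its hypothesis on $X_i$. Use a constant on a cell that yields too few examples.

The total failure probability is at most $\delta/4+6\delta/8=\delta$. Each cell contributes error at most $\varepsilon/4+\xi$. Hence $\mathcal A_Y$ is the required learner. □

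## 4 Inclusion ⇒ Simulation

A single class, depending only on $V$ and $S$, witnesses all failures of simulation on $S$.

**Theorem 2.** *Under Assumption 1, let $|S|\ge2$ and let $V$ have at most one pure label in $S$. There is a class $\mathcal C_{V,S}\notin L(V)$ that belongs to $L(W)$ for every $W$ with $V\not\succeq_SW$.*

### 4.1 Sketch of the Proof

The labels are given by a pseudorandom function $F$. Selecting points by their $V$-observations can only produce label counts close to the cone $\Gamma_S(V)$. We attach to each instance an obfuscated program that reveals $F$ on any small set whose counts are far from this cone. Lemmas 3 and 4 show that the program is useless under $V$.

Under $W$, some observation leads outside the cone (Lemma 7). A difficulty remains when $V$ has a pure label. That label may carry almost all the mass, so that a set small enough for the program contains nothing else. We therefore add an encrypted filter, which removes the pure label from a long sample without showing which points it removes. Lemmas 5 and 6 show that the filter gives nothing away. Propositions 1 and 2 then prove the two halves of the theorem.

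### 4.2 Formal Proof

**Parameters.** For a large integer $d$, put
$$\lambda=2^d,\qquad q=\lambda^{30d},\qquad t=q^2,\qquad \Omega=\mathbb F_q^{\,d},\qquad N=|\Omega|=q^d .$$
The words *polynomial* and *negligible* refer to $q$, and $\approx$ denotes indistinguishability by polynomial-size circuits. Both $1/N$ and $2^{-\lambda^\kappa}$ are negligible, and $\ln N=o(\lambda)$. Distances between vectors are in the maximum norm.

A *state* is either a subset of $\Omega$ of size at most $t$ or the symbol $\top$. Malformed encodings are read as $\top$, and a union involving $\top$ equals $\top$.

Let $B\ge t^2$ be a polynomial bound on the input lengths of all circuits to be obfuscated. These lengths will not depend on the security parameters of $\mathsf{Obf}$ or of the PRFs. We choose those parameters, polynomial in $q$, so that distinguishing advantages are at most $2^{-2B}$, for the PRFs even against size $2^B$. Sampling is done to the same precision and never returns an outcome of probability zero. Before obfuscation, each circuit is padded to the largest size of its replacements in the proofs.

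The first lemma is the argument of Canetti *et al.* (2015).

**Lemma 2.** *Consider two randomized circuits, with one or two outputs, whose joint output laws agree on every input. Derive their coins from the input using one or two fresh PRF keys, and obfuscate each output separately. The two results are indistinguishable.*

*Proof.* Use the second circuit on inputs below a threshold $x^*$, and the first on the others, with independent keys. To advance the threshold, puncture all keys at $x^*$ and hardwire the outputs there. Replace the coins at $x^*$ by uniform ones, exchange the two output laws, and undo these changes. There are at most $2^B$ thresholds, each costing $O(2^{-2B})$. □

**Locks.** Let $\mu$ be a distribution of pairs $(y,z)$, where $y$ takes at most $\lambda^7$ values. It will be either a fixed rational distribution or a uniform one. A *$\mu$-pair* $(F,E)$ consists of two obfuscated circuits on $\Omega$. The value $F(x)$ is sampled from the first marginal, and $E(x)$ from $\mu(\cdot\mid F(x))$. The coins are PRF values at $x$, under two independent keys. For $T\subseteq\Omega$, define
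$$\mathrm{dev}(T)=\max_y\Big|\sum_{x\in T}\big(\mathbf 1[F(x)=y]-\mu(y\mid E(x))\big)\Big| .$$

Let $\chi:\Omega\to\mathbb F_q$ be a colouring and let $\gamma\in\{\lambda^{-1},\lambda^{-7}\}$. A set is *$(\chi,\gamma)$-spread* if it has at most $\gamma^4\lambda^{-2}t$ points of each colour. Let $\mathsf{Lock}_{\chi,\gamma}$ be the obfuscated circuit that returns the string $F$ on spread states $T\neq\top$ with $\mathrm{dev}(T)\ge\gamma t$, and returns $\bot$ otherwise. Let $\mathsf{Null}$ be an obfuscation of the constant $\bot$.

**Lemma 3.** *For every polynomial-size colouring fixed independently of the pair, $(E,\mathsf{Lock}_{\chi,\gamma})\approx(E,\mathsf{Null})$.*

*Proof.* We hide a short secret in $F$ and show that every input opening the lock reveals it.

*Step 1: resampling.* Choose $s\in\{0,1\}^\lambda$ uniformly, and let $p_s\in\mathbb F_q[X]$ have coefficient vector $s$. Sample $E(x)$ first, from its marginal. Then sample independent values $F_\beta(x)\sim\mu(\cdot\mid E(x))$, one for each $\beta\in\mathbb F_q$. Take all these coins from $\mathrm{PRF}_k(x)$, and set
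$$F(x)=F_{p_s(\chi(x))}(x).$$
By Lemma 2, we may generate the pair in this way. The circuit $E$ is now independent of $s$. Let $\omega$ denote the coins used to obfuscate $F$.

*Step 2: short lists.* Put $t_0=\lambda^{15}$ and $\ell=\lceil8\gamma^{-2}\ln N\rceil$. Call $\beta$ *suspicious* for a set $U$ if $t_0\le|U|\le t$ and the deviation of $U$, computed with $F_\beta$, is at least $\gamma|U|/2$.

Suppose the coins are truly random. Condition on $E$ and apply Hoeffding's inequality. Some $U$ has $\ell$ suspicious values with probability at most
$$\sum_{u\ge t_0}N^u(2\lambda^7q)^\ell e^{-\gamma^2u\ell/2}\le\sum_{u\ge t_0}N^ue^{-\gamma^2u\ell/4}\le\sum_{u\ge t_0}N^{-u}.$$
Here we used $\ln(2\lambda^7q)\le\lambda/4\le\gamma^2t_0/4$. The event can be tested in size $2^B$, so it is also negligible for pseudorandom coins. Assume it does not occur.

*Step 3: decoding.* Let $T$ have colour classes $T_j$. Put $w(j,\beta)=|T_j|$ if $\beta$ is suspicious for $T_j$, and $w(j,\beta)=0$ otherwise. These weights can be computed without $s$. If $T$ opens the lock, then
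$$\gamma t\le\sum_j\mathrm{dev}(T_j)\le\sum_jw(j,p_s(j))+\gamma t/2+qt_0 .$$
Since $qt_0\le\gamma t/4$ and $T$ is spread, we obtain
$$\sum_jw(j,p_s(j))\ge\gamma t/4,\qquad \lambda\sum_{j,\beta}w(j,\beta)^2\le\ell\gamma^4t^2/\lambda=o(\gamma^2t^2).$$

We use the weighted decoder of Guruswami & Sudan (1999). Given nonnegative integer weights, it lists all polynomials $p$ of degree at most $\lambda$ with $\sum_jw(j,p(j))>(\lambda\sum w^2)^{1/2}$. It runs deterministically in time polynomial in $q$, $\lambda$ and $\sum w$. By the two bounds above, its list contains $p_s$.

*Step 4: removing the secret.* Let $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be a pseudorandom generator. Put $\varphi(s)=G(s)\oplus Ms$, for a uniform binary matrix $M$. A union bound over pairs shows that $\varphi$ is injective except with probability $2^{-\lambda}$.

Replace the circuit in the lock by one containing $k,\chi,\omega,E,M$ and $v=\varphi(s)$. It runs the decoder and searches the list for some $p_{s'}$ with $\varphi(s')=v$. If there is none, it returns $\bot$. Otherwise it rebuilds the string $F$ from $s'$ and evaluates the original circuit. The two circuits are equivalent, so their obfuscations are indistinguishable.

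Now $s$ enters only through $G(s)$. Every polynomial in $q$ is $2^{O(\log^2\lambda)}$, so we may replace $v$ by a uniform string. Except with probability $2^{-2\lambda}$, this string has no preimage under $\varphi$, and the circuit is constantly $\bot$. Replace its obfuscation by $\mathsf{Null}$. Finally, Lemma 2 restores the original generation of $E$. □

We now remove the condition of spread. Let $O$ be the obfuscated circuit that returns $F$ on *every* state $T\ne\top$ with $\mathrm{dev}(T)\ge t/\lambda$, and returns $\bot$ otherwise.

**Lemma 4.** *$(E,O)\approx(E,\mathsf{Null})$.*

*Proof.* For $i=1,\dots,d$, take an independent pair with uniform labels in $\{1,\dots,\lambda^7\}$ and a constant observation. Call its first component $H_i$. Let $Q_i$ be its lock for the colouring $x\mapsto x_i$ and $\gamma=\lambda^{-7}$. The map $\chi=(H_1,\dots,H_d)$ takes at most $q$ values, and we regard it as a colouring.

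Split a state $T\ne\top$ greedily. Put each point $x$ in the first of $T_1,\dots,T_d$ such that $T_i$ holds fewer than $\lambda^{-30}t$ points with $i$-th coordinate $x_i$. If there is none, put $x$ in $T_0$. At most $\lambda^{30}$ values become full in each coordinate, so $|T_0|\le\lambda^{30d}=q$. Each $T_i$ with $i\ge1$ is spread in the sense required by $Q_i$.

Say that $T$ *passes* if $Q_i(T_i)=\bot$ for all $i\geq1$. In that case $H_i$ takes each value on at most $2\lambda^{-7}t$ points of $T_i$. Each colour of $\chi$ therefore occurs in $T$ at most
$$2d\lambda^{-7}t+q\le\lambda^{-6}t$$
times. So every passing set is $(\chi,\lambda^{-1})$-spread.

Modify the circuit inside $O$ in four steps.

1. Make it return $\bot$ unless $T$ passes, with $\mathsf{Null}$ in place of each $Q_i$. Its function is unchanged.
2. Insert the true $Q_i$, one at a time. Lemma 3 applies, because they are independent of $(F,E)$ and the $H_i$ occur nowhere else.
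3. On passing sets, compute the answer by calling $\mathsf{Lock}_{\chi,1/\lambda}$ for the pair $(F,E)$. The function is unchanged, because passing sets are spread.
4. Fix the $H_i$ and $Q_i$, and replace this last lock by $\mathsf{Null}$, using Lemma 3.

The circuit is now constantly $\bot$. The paddings can be fixed in the order $H_i$, $Q_i$, $(F,E)$, $\mathsf{Lock}_{\chi,1/\lambda}$, $O$, so all sizes are polynomial. □

**The class.** Fix $V$ and $S$ as in Theorem 2, and write $\Gamma=\Gamma_S(V)$. If there is a pure label, call it $y_0$ and put $S'=S\setminus\{y_0\}$. Otherwise put $S'=S$. Let $\Gamma'$ be the projection of $\Gamma$ onto $\mathbb R^{S'}$.

Take a $\mu$-pair $(F,E)$ for $\mu(y,z)=V(y,z)/|S|$, $y\in S$. Let $\mathrm{cnt}(T)\in\mathbb R^S$ count the values of $F$ on $T$, and let $\mathrm{cnt}'(T)$ be its restriction to $S'$. Every posterior $\mu(\cdot\mid z)$ lies in $\Gamma$, so
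$$\mathrm{dist}(\mathrm{cnt}'(T),\Gamma')\le\mathrm{dist}(\mathrm{cnt}(T),\Gamma)\le\mathrm{dev}(T).\tag{1}$$
On a state $T$, the circuit $\mathsf{Test}$ returns $F$ if $\mathrm{dist}(\mathrm{cnt}(T),\Gamma)\ge t/\lambda$. The circuit $\mathsf{Test}'$ does the same with $\mathrm{cnt}'$ and $\Gamma'$. Both return $\bot$ otherwise, and on $\top$.

Let $\alpha$ be the least positive value of $\mu(S'\mid z)$, and put $t_1=\lfloor\alpha t/2\rfloor$. Define $\mathrm{red}(U)=\{x\in U:F(x)\in S'\}$ if this set has at most $t_1$ points. Otherwise, and for $U=\top$, put $\mathrm{red}(U)=\top$. Then
$$\mathrm{red}(\mathrm{red}(U)\cup\mathrm{red}(U'))=\mathrm{red}(U\cup U').\tag{2}$$

The filter computes $\mathrm{red}$ along a binary tree with levels $j=0,\dots,J$, where $J=\log_2N$. Each level has two encryption key pairs, of security parameter $q$, and a PRF key $k_j$.

- $\mathsf{Seal}_j(\sigma)$ encrypts the state $\sigma$ under both public keys, giving a pair $\mathsf{ct}$. It returns the *token* $(\mathsf{ct},\mathrm{PRF}_{k_j}(\mathsf{ct}))$.
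- $\mathsf{Open}_j(\mathsf{ct},\mathsf{tag})$ decrypts the first component of $\mathsf{ct}$ if $G'(\mathsf{tag})=G'(\mathrm{PRF}_{k_j}(\mathsf{ct}))$. Otherwise it returns $\top$.

Here $G'$ is a length-doubling pseudorandom generator. Tags have polynomial length at least $2|\mathsf{ct}|$, large enough that $G'$ has distinguishing advantage at most $2^{-2|\mathsf{ct}|}$. Define
$$\begin{aligned}
\mathsf{Read}_j&=\mathsf{Obf}(\mathrm{red}\circ\mathsf{Open}_j),\\
\mathsf{Merge}_0&=\mathsf{Obf}(\mathsf{Seal}_0\circ\mathrm{red}),\\
\mathsf{Merge}_j&=\mathsf{Obf}\big((\tau,\tau')\mapsto\mathsf{Seal}_j(\mathrm{red}(\mathsf{Read}_{j-1}(\tau)\cup\mathsf{Read}_{j-1}(\tau')))\big)\quad(j\ge1).
\end{aligned}$$
Each $\mathsf{Merge}_j$ derives its encryption coins from its whole input, with a separate PRF key. Sizes do not grow with $j$. The public *helper* is
$$\pi=\big(\mathsf{Obf}(\mathsf{Test}),\ \mathsf{Merge}_0,\dots,\mathsf{Merge}_J,\ \mathsf{Obf}(\mathsf{Test}'\circ\mathsf{Read}_J)\big).$$
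It is generated from $F$ without using $E$.

Instances are pairs $(\pi',x)$ with $|\pi'|=|\pi|$ and $x\in\Omega$. They are padded to a length $n$ that increases with $d$ and satisfies $q\le n\le\mathrm{poly}(q)$. Fix $y_*\in S$. The class $\mathcal C_{V,S}$ contains, for every possible outcome $(F,\pi)$, the concept
$$c_{F,\pi}(\pi',x)=\begin{cases}F(x)&\text{if }\pi'=\pi,\\ y_*&\text{otherwise.}\end{cases}$$

The next proof combines double encryption (Naor & Yung, 1990) with punctured keys (Sahai & Waters, 2014).

**Lemma 5.** *Fix $F$. Let $P_0,P_1$ be polynomial-size circuits that output states, are independent of the keys of level $j$, and satisfy $\mathrm{red}\circ P_0=\mathrm{red}\circ P_1$. Then*
$$(\mathsf{Obf}(\mathsf{Seal}_j\circ P_0),\mathsf{Read}_j)\approx(\mathsf{Obf}(\mathsf{Seal}_j\circ P_1),\mathsf{Read}_j).$$

*Proof.* Write $[P,P';i]$ for the experiment in which the two components encrypt the outputs of $P$ and $P'$, and the reader decrypts component $i$. We show that
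$$[P_0,P_0;1]\approx[P_0,P_1;1]\approx[P_0,P_1;2]\approx[P_1,P_1;2]\approx[P_1,P_1;1].$$

The first and third steps change a component whose secret key is unused. Make its public key lossy, apply Lemma 2, and restore the key.

For the other two steps, change the decrypted component for one string $\mathsf{ct}$ at a time, in lexicographic order. If its two decryptions have the same image under $\mathrm{red}$, the reader's function is unchanged.

Otherwise the sealing circuit never produces $\mathsf{ct}$, because decryption has no errors. Puncture $k_j$ at $\mathsf{ct}$ in both circuits, and hardwire $G'(\mathrm{PRF}_{k_j}(\mathsf{ct}))$ in the reader. Replace this value by a uniform string. Except with probability $2^{-2|\mathsf{ct}|}$, no tag is now accepted for $\mathsf{ct}$. We may thus change the component and undo the other modifications. Each of the $2^{|\mathsf{ct}|}$ strings costs $O(2^{-2|\mathsf{ct}|})$. □

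**Lemma 6.** *$(E,\pi)\approx(E,\pi_0)$ for a random helper $\pi_0$ whose first program is constantly $\bot$.*

*Proof.* We rewrite the helper so that it accesses $F$ only through $O$. For $|U|\le2t$, define $\mathrm{trim}(U)$ as follows, and put $\mathrm{trim}(\top)=\top$.

1. Delete the points with $\mu(S'\mid E(x))=0$. If at most $t$ points remain, return them.
2. Otherwise run $O$ on the first $t$ remaining points. If it returns $F$, use $F$ to return $\mathrm{red}(U)$.
3. If it returns $\bot$, return $\top$.

The deleted points have label $y_0$. In case 3, the $t$ points have deviation below $t/\lambda$, so at least $\alpha t-|S|t/\lambda>t_1$ of them have labels in $S'$. Hence $\mathrm{red}\circ\mathrm{trim}=\mathrm{red}$ on every input.

Replace the circuit in $\mathsf{Merge}_0$ by $\mathsf{Seal}_0$. Then, for $j=1,\dots,J$ in this order, replace the circuit in $\mathsf{Merge}_j$ by
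$$(\tau,\tau')\mapsto\mathsf{Seal}_j\big(\mathrm{trim}(\mathsf{Open}_{j-1}(\tau)\cup\mathsf{Open}_{j-1}(\tau'))\big).$$
When level $j$ is changed, its keys occur only in $\mathsf{Merge}_j$ and $\mathsf{Read}_j$. Lemma 5 and (2) therefore justify each change, even given $F$, $E$ and $O$.

Next, make the first program of $\pi$ begin by running $O$ on its input $T$. Make the last program run $O$ on $T=\mathsf{Open}_J(\tau)$. Each returns $\bot$ if $O$ does. Otherwise it uses the returned $F$ to compute $\mathsf{Test}(T)$ or $\mathsf{Test}'(\mathrm{red}(T))$, respectively. By (1), neither function changes.

The helper is now generated from $E$, $O$ and fresh keys. Replace $O$ by $\mathsf{Null}$, using Lemma 4. □

**Proposition 1.** *$\mathcal C_{V,S}\notin L(V)$. Learning is hard even for some constant accuracy and confidence.*

*Proof.* Choose a label $y_1\in S$ that is not pure. Put $\Delta=\mathrm{dist}(\mathbf e_{y_1},\Gamma)\in(0,1]$ and $\varepsilon_0=\Delta/(16|S|)$. Suppose a polynomial-time learner achieves error $\varepsilon_0$ with probability $3/4$.

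Consider the following distinguisher for Lemma 6. It runs the learner on examples $\langle(\pi,x),E(x)\rangle$ with $x$ uniform, and obtains $h$. It then draws $8|S|t$ fresh points, and lets $T$ consist of the first $t$ with $h(\pi,x)=y_1$. It accepts if the first program of the helper does not return $\bot$ on $T$. It never accepts $\pi_0$.

In the real experiment, the key supplying the coins of $E$ is independent of $(F,\pi)$, and the distinguisher only evaluates $E$. We may therefore treat these coins as uniform. Points repeat with negligible probability. Up to a negligible error, the learner thus sees $EX_V(c_{F,\pi},D)$, with $D$ uniform on $\{\pi\}\times\Omega$.

By pseudorandomness, $F$ takes the value $y_1$ with frequency at least $1/(2|S|)$, except with negligible probability. If $h$ has error at most $\varepsilon_0$, the set $\{h=y_1\}$ has density at least $1/(4|S|)$, and at most a fraction $\Delta/4$ of it has another label. With probability $1-o(1)$, the set $T$ then has $t$ distinct points and $\mathrm{cnt}(T)$ is within $\Delta t/2$ of $t\mathbf e_{y_1}$. Its distance from $\Gamma$ is at least $\Delta t/2\ge t/\lambda$.

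The distinguisher accepts with probability at least $3/4-o(1)$, contradicting Lemma 6. □

We turn to learning under $W$.

**Lemma 7.** *If $V\not\succeq_SW$, there is $\zeta\in(0,1]$ with the following property. For every nonzero $a\in\mathbb R_{\ge0}^{S'}$, there is an observation $z$ such that $b=(a_yW(y,z))_{y\in S'}$ satisfies one of:*

*(i) $\mathrm{dist}(b,\Gamma')\ge\zeta\|a\|_1$;*

*(ii) $y_0$ exists, $W(y_0,z)=0$, and $\mathrm{dist}((0,b),\Gamma)\ge\zeta\|a\|_1$.*

*Proof.* The cones are closed. By homogeneity and compactness of the simplex, it suffices to show that one of these distances is positive when $\|a\|_1=1$. Suppose all are zero.

If there is no pure label, then $(a_yW(y,z))_y\in\Gamma$ for all $z$. A support of size one would make a label pure. So $a$ has two nonzero entries and gives a simulation.

Suppose $y_0$ exists. For each $z$ with $W(y_0,z)>0$, choose $r_z\ge0$ such that $(r_z,b)\in\Gamma$. Choose $a_{y_0}>0$ with $a_{y_0}W(y_0,z)\ge r_z$ for all these $z$. Since $\mathbf e_{y_0}\in\Gamma$, we get $(a_{y_0}W(y_0,z),b)\in\Gamma$. For the remaining $z$, this holds because the distance in (ii) is zero. The extended vector gives a simulation.

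Both cases contradict the hypothesis. □

**Lemma 8.** *Given $EX_W(c,D)$ and a list of hypotheses, one of which has error at most $\varepsilon$, one can select in polynomial time a hypothesis of error $O_W(\varepsilon)$, with probability $1-\delta$.*

*Proof.* The expected value of the loss $\|W_{h(x)}-\mathbf e_z\|_2^2$ is a term independent of $h$ plus $\mathbb E\|W_{h(x)}-W_{c(x)}\|_2^2$. Since the rows are distinct, the latter is $\Theta_W(\mathrm{err}_D(h))$. Estimate all the losses within $\varepsilon$ and take the least. □

**Proposition 2.** *If $V\not\succeq_SW$, then $\mathcal C_{V,S}\in L(W)$.*

*Proof.* By repetition and Lemma 8, it suffices to produce, with probability $1/2$, a list containing a hypothesis of error at most $\varepsilon$. We may assume that $\varepsilon$ is below a constant depending on $V$ and $W$.

*Finding the helper.* Put the constant $y_*$ in the list. It suffices unless the true $\pi$ has mass above $\varepsilon$. In that case, $O(1/\varepsilon)$ examples contain $\pi$ with probability $0.99$. We run the procedure below for every string $\pi'$ seen, and analyse the run with $\pi'=\pi$. In this run we identify $x$ with $(\pi,x)$, and all hypotheses predict $y_*$ elsewhere.

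*Frequent points.* Put $m_0=\lceil t/(\zeta\varepsilon)\rceil$ and $\theta=1/(100m_0^2)$. Draw $2/\theta^2$ examples. Tabulate each point seen at least $1/\theta$ times, with the label whose row of $W$ is nearest to its observed frequencies. By Chernoff bounds, with probability $0.99$ the table is correct and contains every point of mass at least $\theta$. Call the points outside the table *light*.

For $y\in S'$, let $a_y$ be the mass of light points with label $y$. Add to the list the hypothesis that uses the table and predicts $y_0$ on light points, or $y_*$ if there is no pure label. Its error is at most $\|a\|_1$, so we may assume $\|a\|_1>\varepsilon$. Since $\|a\|_1\le N\theta\le N\varepsilon^2$, this forces $N>1/\varepsilon$. We may therefore also assume that $d$ is large.

*Recovering $F$.* Take $z$ and $b$ from Lemma 7. The cones contain zero, so $\zeta\varepsilon\le\|b\|_1\le\|a\|_1$. There is thus a power of two $m\le m_0$ with
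$$t_1/4<m\|b\|_1\le t_1/2 .$$
Draw $m$ fresh examples, and let $U$ be the set of light points observed with $z$. A light point repeats with probability at most $m_0^2\theta=0.01$. For $y\in S'$, the number of draws contributing to $U$ with label $y$ has mean $mb_y$ and variance at most $t$. Hence $\mathrm{cnt}'(U)$ is within $t^{2/3}$ of $mb$ with probability at least $0.98$.

On this event, $U$ has at most $t_1$ points with labels in $S'$. Their count vector is at distance at least
$$\zeta t_1/4-t^{2/3}\ge t/\lambda$$
from the cone given by Lemma 7.

In case (ii), $U$ has no point with label $y_0$, so $\mathsf{Test}(U)=F$.

In case (i), place the points of $U$ as singletons at distinct leaves of the tree of depth $J$, and the empty set at the other leaves. Evaluate the programs $\mathsf{Merge}_j$ upwards. Empty subtrees of equal height have equal tokens, so $O(mJ)$ evaluations suffice. By (2), the root token encrypts $\mathrm{red}(U)$, and the last program of $\pi$ returns $F$.

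The learner tries every $z$, every power of two $m\le m_0$, and both procedures. It adds the concept described by each returned circuit to its list. With probability above $1/2$, the list contains the target. □

Propositions 1 and 2 prove Theorem 2. We can now state the main result.

**Theorem 3.** *Under Assumption 1, for every nonempty family $\mathcal F$ of channels and every channel $V$ on $Y$,*
$$L(\mathcal F)\subseteq L(V)\iff\text{for every }S\subseteq Y\text{ with }|S|\ge2,\text{ some }W\in\mathcal F\text{ satisfies }V\succeq_SW .$$

*Proof.* Theorem 1 gives sufficiency. If the condition fails at $S$, then $S$ has at most one pure label, and Theorem 2 gives $\mathcal C_{V,S}\in L(\mathcal F)\setminus L(V)$. □

**Remark 2.** Some hardness assumption is needed. If $\mathrm P=\mathrm{NP}$, one can minimize the empirical loss of Lemma 8 over all small circuits, and all the sets $L(W)$ coincide.

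## 5 Free Noise, Two Labels and Fixed Distributions

### 5.1 L(V) = PAC

**Corollary 1.** *If every set of at least two labels has two pure labels, then $L(V)=\mathrm{PAC}$. Under Assumption 1, the converse holds.*

*Proof.* Adding noise gives $L(V)\subseteq\mathrm{PAC}$. A vector $a$ simulates the identity on $S$ exactly when its support has size at least two and consists of pure labels. Apply Theorems 1 and 3. □

For example, let $Y$ be a finite set of integers, and let the observation be $y+\nu$, where $\nu$ has a fixed rational law of finite support. In every $S$, the largest and smallest labels are pure. So every efficiently PAC-learnable class remains efficiently learnable, unconditionally.

Filtering alone does not explain this. For $Y=\{1,2,3\}$ and $\nu$ uniform on $\{0,1\}$, no observation identifies label 2, so every simulation of clean examples on $Y$ discards that label entirely.

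In contrast, $S=Y$ has no pure label under nonconstant additive noise modulo $|Y|$ (with distinct rows). The same holds when $|Y|\ge3$ and the observation is a uniformly chosen wrong label. Under Assumption 1, both kinds of noise strictly reduce the set of learnable classes.

### 5.2 Two Labels

For $Y=\{0,1\}$, let $I(W)\subseteq[0,\infty]$ be the smallest interval containing the ratios $W(1,z)/W(0,z)$ of the nonzero columns. The nonzero vectors of $\Gamma_Y(V)$ are the nonnegative ones whose ratio lies in $I(V)$. Theorems 1 and 3 therefore give the following.

**Corollary 2.** *If $\rho\,I(W)\subseteq I(V)$ for some $0<\rho<\infty$, then $L(W)\subseteq L(V)$. Under Assumption 1, the converse holds.*

Consider CCCN with known rational rates $\eta^+,\eta^-\in(0,1)$ and $\eta^++\eta^-\ne1$. The rates may lie on either side of $1/2$. Learnability depends only on
$$\left|\ln\frac{(1-\eta^+)(1-\eta^-)}{\eta^+\eta^-}\right| .$$
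Under Assumption 1, the set of learnable classes grows strictly with this number. Exactly three further sets $L(W)$ lie above this chain: two incomparable ones, given by the two directions of one-sided noise, and PAC. This is consistent with CN = CCCN, where both sides quantify over all rates below $1/2$.

### 5.3 The Uniform Distribution

Ralaivola *et al.* (2006) ask how their results carry over to distribution-dependent learning. For fixed channels the criterion changes. Let $L_{\rm u}(W)$ be defined like $L(W)$, with $D$ uniform.

**Theorem 4.** *If $\Gamma_Y(W)\subseteq\Gamma_Y(V)$, then $L_{\rm u}(W)\subseteq L_{\rm u}(V)$. Under Assumption 1, the converse holds.*

*Proof.* The inclusion of cones gives $VK=pW$ for a scalar $p>0$ and a nonnegative $K$ with row sums at most 1. The procedure of Lemma 1 then leaves $D$ unchanged.

Conversely, suppose that a column $W^z$ lies outside $\Gamma=\Gamma_Y(V)$. Then $\Gamma$ is not the whole orthant, so some label is not pure. Construct $(F,E)$ with $S=Y$, and let $\pi=\mathsf{Obf}(\mathsf{Test})$ alone, with its length padded to a power of two. Lemma 6 holds for this helper by (1) and Lemma 4, whatever the number of pure labels. Keep only those $F$ whose label frequencies are within $1/\lambda$ of uniform. This excludes a negligible event.

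An instance consists of a bit, a position $i$ in $\pi$, a point $x\in\Omega$, and padding to length at least $|\pi|$. If the bit is 0, the label encodes $\pi_i$ by one of two fixed labels. Otherwise the label is $F(x)$.

Under $W$, repeated observations recover $\pi$. The learner then collects $t$ points with bit 1 and observation $z$. With probability $1-o(1)$ they are distinct, and their label frequencies are within $o(1)$ of $W^z/\|W^z\|_1\notin\Gamma$. So $\pi$ returns $F$. Repetition and Lemma 8 give any confidence, and bounded $d$ is handled by a table.

Under $V$, the distinguisher of Proposition 1 can generate the examples with bit 0 from $\pi$. Its proof then applies with accuracy $\varepsilon_0/2$. □

For two labels this criterion is $I(W)\subseteq I(V)$, with no scaling. Under Assumption 1, the reduction of CCCN to one parameter therefore fails for the uniform distribution.

## 6 Conclusion and Outlook

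Under Assumption 1, every inclusion between fixed, known, finite label-noise channels follows from renoising, discarding examples and recursing on learned partitions. Finitely many linear programs decide whether a given inclusion holds.

Three questions remain. The separating classes are artificial, and it would be useful to obtain natural ones or to weaken the assumption. The exponent in Theorem 1 may grow with the number of labels, and we do not know whether it must. Finally, our classification does not cover unknown rates or partitions hidden from the learner.
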